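# Unique Minimal Diagrams for the Full Class of Omega-Regular Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based compositional verification of safety properties rests on minimal deterministic finite automata. For liveness properties, the automaton for ultimately periodic words has played this role, but it can be exponentially larger than a deterministic parity automaton, and its saturation problem is PSPACE-complete. We introduce *diagrams*, a representation whose saturation is decidable in polynomial time. Our main result is that every ω-regular language has a unique smallest saturated diagram, computable in polynomial time from any saturated diagram for the language. It is also computable in polynomial time from a deterministic parity automaton, a saturated family of DFAs, a consistent layered automaton, or a Boolean combination of a fixed number of these. It can be exponentially smaller than each of the three kinds of acceptor. When the components are given by Büchi automata, both premises of the assume-guarantee rule can be checked against a saturated diagram in polynomial time.

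## 1 Introduction

Assume-guarantee reasoning replaces one large verification problem by two smaller ones. To show that the composition of $M_1$ and $M_2$ satisfies $P$, one looks for an assumption $A$ that meets both premises of the rule

$$\frac{M_2\models A\qquad M_1\|A\models P}{M_1\|M_2\models P}.$$

For safety properties, assumptions are deterministic finite automata (DFAs), and Angluin's algorithm $L^*$ can produce them [2, 11]. DFAs suit this task well. Each regular language has a unique smallest one, which is easy to compute. Boolean combinations cost only a product, and both premises reduce to graph searches.

Farzan, Chen, Clarke, Tsay, and Wang [14] carried the learning approach over to liveness. Following Calbrix, Nivat, and Podelski [8], they represent an ω-regular language $L$ by the minimal DFA for $L_\$=\{u\$v\mid uv^\omega\in L\}$. This DFA is canonical, but it may be exponentially larger than a deterministic parity automaton (DPA) for $L$. Moreover, a DFA describes an ω-language in this way only if it is *saturated*, meaning that it treats all presentations of an infinite word alike. They left open how to test this. Bohn, Li, Löding, and Schewe [5] have since proved the problem PSPACE-complete.

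Later representations each recover part of the finite-word theory. Saturated families of DFAs (FDFAs) [3] and Zielonka DAG automata [15] support Boolean operations efficiently, but lack a comparable minimization theory. Building on Abu Radi and Kupferman [1], Ehlers and Schewe [13] assign a canonical chain of co-Büchi automata to each language. Boolean operations can enlarge these chains exponentially [12].

The closest earlier work is that of Casares, Löding, and Walukiewicz [10], whose *layered automata* have a unique minimum that is computable in polynomial time. However, layered automata can be exponentially larger than the DFA for $L_\$$. They can already be exponential for a Boolean combination of two one-state DPAs (Proposition 4).

We show that a unique, efficiently computable minimum does not require this cost. A diagram is a set of strongly connected deterministic graphs, each marked accepting or rejecting. A word is classified by the most specific graph that can read one of its suffixes. We prove the following.

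- Saturation of diagrams is decidable in polynomial time (Theorem 3).
- Each ω-regular language $L$ has a unique smallest saturated diagram $\mathcal D_L$, and minimization takes polynomial time (Theorems 5 and 6).
- The size of $\mathcal D_L$ is bounded by a *weight* $w(L)$. The weight is polynomial in the size of any DPA, saturated FDFA, DFA for $L_\$$, or consistent layered automaton for $L$. It at most multiplies under Boolean operations (Theorem 4).
- Both premises of the rule are decidable in polynomial time for Büchi components (Theorem 7).

Two limits should be stated at once. The product bound concerns weights: measured by diagram size alone, an intersection can cause an exponential increase (Proposition 5). Also, our learning procedure is polynomial in the DFA for $L_\$$, as in [14]. We do not obtain a learner that is polynomial in $\mathcal D_L$.

The construction draws on several known ideas. Alternating maximal accepting and rejecting sets goes back to Zielonka [20], and sharing repeated sets to Hunter and Dawar [16]. The alternating cycle decomposition [9] applies the same alternation to the cycles of a given automaton. We apply it to the languages of strongly connected graphs, which depend on no automaton for $L$ and have unique minimal presentations by a theorem of Fischer [18]. Related decompositions of cyclic languages appear in [4]. Layered automata arrange similar graphs in a forest, where each state remembers its ancestors. Our graphs are related only by inclusion, and we show that uniqueness and efficient minimization survive this change.

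## 2 Preliminaries

Fix a finite alphabet $\Sigma$. The *sign* $\chi_L(\alpha)$ of $\alpha\in\Sigma^\omega$ is $+$ if $\alpha\in L$ and $-$ otherwise. A *lasso* is a word $uv^\omega$, given by $u\in\Sigma^*$ and $v\in\Sigma^+$. A DPA has priorities $1,\dots,d$ on its transitions, and accepts if the least priority seen infinitely often is even.

**Theorem 1.** *(Büchi) [6] The ω-regular languages are closed under Boolean operations, and each nonempty one contains a lasso.*

**Lemma 1.** *(Calbrix, Nivat, and Podelski) [8] Let $U\subseteq\Sigma^*$ and $V\subseteq\Sigma^+$ be regular, with $UV^*=U$ and $V^+=V$. Every lasso in $UV^\omega$ equals $uv^\omega$ for some $u\in U$ and $v\in V$.*

A *leading automaton* $T=(Q,q_0,\delta)$ is a complete deterministic transition system with all states reachable. We write $T(u)=\delta(q_0,u)$. The *trace* of $a_1a_2\cdots$ is the word over $Q\times\Sigma$ whose $i$-th letter is $(T(a_1\cdots a_{i-1}),a_i)$. For ω-regular $L$, the residuals $u^{-1}L$ form a leading automaton $T_L$.

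An *FDFA* consists of a leading automaton $T$ and a *progress* DFA $R_q$ for each $q\in Q$. It is a *saturated FDFA for $L$* if, whenever $v\in\Sigma^+$ and $T(uv)=T(u)$, the DFA $R_{T(u)}$ accepts $v$ exactly when $uv^\omega\in L$. An $n$-state DFA for $L_\$$ gives such an FDFA with at most $n$ leading states and $n^2$ progress states in total.

A *graph over $T$* is a finite directed graph with edges labeled by $\Sigma$, together with a map $\pi$ from its vertices to $Q$. Every edge $g\xrightarrow{a}g'$ must satisfy $\pi(g')=\delta(\pi(g),a)$. The trace of this edge is $(\pi(g),a)$, and $F(G)$ is the set of traces of finite paths of $G$. A *loop graph* is a strongly connected graph with at least one edge. A *cell* is a loop graph with at most one outgoing edge for each vertex and letter.

We write $G\le H$ if $F(G)\subseteq F(H)$, and $G<H$ if the inclusion is strict. The graphs are *equivalent* if $F(G)=F(H)$. We write $|G|$ for the number of vertices.

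**Theorem 2.** *(Fischer) [18, Section 3.3] Among the cells equivalent to a given cell, there is one with fewest vertices, unique up to isomorphism. It is obtained by merging vertices from which the same traces can be read.*

We call this cell *reduced*. It is computable in polynomial time, as in DFA minimization.

## 3 Diagrams and Saturation

A word $\alpha$ *ends in* a graph $G$ if a suffix of its trace is the trace of an infinite path of $G$. We call such a path a *tail* of $\alpha$. The word is *generic* for a loop graph $G$ if it has a tail in which every finite path of $G$ occurs infinitely often. Generic words exist because $G$ is strongly connected and all states of $T$ are reachable.

**Lemma 2.** *Let $G$ and $H$ be loop graphs. If $G\le H$, every word ending in $G$ ends in $H$. A generic word of $G$ ends in $H$ if and only if $G\le H$.*

*Proof.* If $G\le H$, all prefixes of the trace of a tail in $G$ belong to $F(H)$. König's lemma then gives a tail in $H$. Conversely, every suffix of the trace of a generic word contains all of $F(G)$ as factors. □

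**Definition 1.** *A* diagram *$\mathcal D$ consists of a leading automaton $T$, a finite family of cells over $T$, and a sign $s(G)\in\{+,-\}$ for each cell. Its size is $|Q|+\sum_G|G|$. A cell $G$ is* minimal for *$\alpha$ if $\alpha$ ends in $G$ and in no cell $H<G$ of the diagram.*

**Definition 2.** *A diagram is* saturated *if every word ends in some cell, and all cells minimal for the same word have the same sign. Its language $L(\mathcal D)$ consists of the words for which this sign is $+$.*

The language is ω-regular, since it is a Boolean combination of the conditions "ends in $G$". Flipping all signs complements it. By Lemma 2, a cell is minimal for its own generic words, so these words have the sign of the cell.

*Example 1.* The language $(a+b)^*a^\omega$ has one residual. A diagram for it has a negative one-vertex cell on $\{a,b\}$ and a positive one-vertex cell on $\{a\}$. Strong fairness, $\mathbf{GF}p\to\mathbf{GF}q$, uses three one-vertex cells: all letters ($+$), the letters satisfying $\neg q$ ($-$), and those satisfying $\neg p\wedge\neg q$ ($+$).

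The next lemma is our tool for constructing saturated diagrams.

**Lemma 3.** *Let $L$ be a language, and consider a finite family of signed cells over $T$, each with an integer rank. Suppose that every word ends in some cell. Suppose also that whenever $\alpha$ ends in $G$ and $\chi_L(\alpha)\ne s(G)$, it ends in a cell $H\le G$ of smaller rank. Keeping one cell of least rank from each equivalence class gives a saturated diagram for $L$.*

*Proof.* By Lemma 2, every word ends in a kept cell. Let $\alpha$ end in a kept cell $G$ with $s(G)\ne\chi_L(\alpha)$. Take $H$ as in the hypothesis, and let $H'$ be the kept cell equivalent to it. Then $H'$ has smaller rank than $G$, so it is not equivalent to $G$. Thus $\alpha$ ends in $H'<G$, and $G$ is not minimal for $\alpha$. □

All our algorithms use the following test. It is the usual argument for irreducible presentations; compare [7].

**Lemma 4.** *Given a loop graph $G$ and a cell $H$, one can decide $G\le H$ in polynomial time. If the answer is negative, one can find a path of $G$ whose trace is not in $F(H)$.*

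*Proof.* Say that a vertex $h$ of $H$ *follows* a vertex $g$ of $G$ if every trace readable from $g$ is readable from $h$. Since $H$ is deterministic, a search through pairs of vertices decides this. On failure it gives a witnessing path of length at most $|G||H|$.

Maintain a path $z$ of $G$, its last vertex $g$, and the set $S$ of last vertices of paths of $H$ with the same trace. Initially $z$ is empty and $S$ contains all vertices.

If $S$ is empty, return $z$. If some $h\in S$ follows $g$, then $G\le H$, because every finite path of $G$ is a suffix of a path from $g$. Otherwise choose $h\in S$ and extend $z$ by a path whose trace cannot be read from $h$. Determinism of $H$ makes $|S|$ decrease, so there are at most $|H|$ extensions. □

Now fix diagrams $\mathcal D_1,\dots,\mathcal D_k$, and let $T$ be the reachable product of their leading automata. A graph over $T$ is also a graph over each factor, by projecting $\pi$. We compare it with cells of the $\mathcal D_i$ in this way.

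A *sample* of a loop graph $K$ over $T$ is a word that ends in $K$ and that ends in a cell $H$ of one of the diagrams only if $K\le H$. All samples of $K$ end in exactly the same cells, and generic words are samples.

A lasso sample is computable in polynomial time. For each $H$ with $K\not\le H$, take the path given by Lemma 4. Join these paths into a nonempty closed path through any prescribed vertex $g$, and prepend a word leading to $\pi(g)$.

Let $A$ be a graph over $T$, and choose a cell $G_i$ from each $\mathcal D_i$. Their product has vertices $(a,g_1,\dots,g_k)$ with $\pi(a)=(\pi(g_1),\dots,\pi(g_k))$, and all coordinates move on the same letter. The *pieces* of $A$ are the strongly connected components (SCCs) that contain an edge, taken over all these products. For fixed $k$, they are computable in polynomial time.

**Lemma 5.** *Suppose $\alpha$ has a tail in $A$, and $G_i$ is minimal for $\alpha$ in $\mathcal D_i$ for each $i$. Then a suffix of this tail is the projection of a tail in some piece $K$, and each $G_i$ is minimal for every sample of $K$.*

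*Proof.* Combine the given tail with tails in $G_1,\dots,G_k$. The resulting path eventually stays in one SCC $K$ of the product. A sample of $K$ ends in each $G_i$. If it also ended in a cell $H<G_i$ of $\mathcal D_i$, then $K\le H$. Hence $\alpha$ would end in $H$, contradicting minimality. □

**Theorem 3.** *Saturation of a diagram is decidable in polynomial time. If it fails, a lasso witnessing the failure can be found in polynomial time.*

*Proof.* View the leading automaton $T$ as a graph over itself. Every word ends in an SCC of $T$ that has an edge. If a sample of that SCC ends in a cell, all words ending in the SCC do. Thus one sample per SCC decides the first condition of Definition 2.

For the second condition, apply Lemma 5 to two copies of the diagram, with $A=T$. If two cells of opposite signs are minimal for some word, they are both minimal for the samples of some piece. It suffices to examine one sample per piece. □

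**Corollary 1.** *For fixed $k$, emptiness of a Boolean combination of $k$ saturated diagrams is decidable in polynomial time. In particular, so are inclusion and equivalence.*

*Proof.* By Lemma 5 with $A=T$, each vector of signs attained by a word is attained by the samples of a piece. □

## 4 From Automata to Diagrams

The translations in this section produce more than Lemma 3 requires. We give the extra structure a name, because it is preserved by products. A *morphism* between graphs over $T$ is a map on vertices that preserves $\pi$ and labeled edges.

**Definition 3.** *A* guide *for $L$ is a finite family of signed and ranked cells over a leading automaton, such that:*

1. *Every word ends in some cell.*
2. *If $\alpha$ has a tail $\rho$ in $G$ and $\chi_L(\alpha)\neq s(G)$, then there are a cell $H$ of smaller rank, a morphism $H\to G$, and a tail of $\alpha$ in $H$ whose image is a suffix of $\rho$.*

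*Its size is defined as for diagrams. The* weight *$w(L)$ is the least size of a guide for $L$.*

A morphism $H\to G$ implies $H\le G$. By Lemmas 3 and 4, a guide therefore yields, in polynomial time, a saturated diagram that is no larger.

We recall layered automata from [10, Section 3]. Such an automaton consists of deterministic transition systems $T_1,\dots,T_d$, with $T_1$ a leading automaton, and morphisms $T_{x+1}\to T_x$. These morphisms arrange the states in a forest.

Acceptance is defined by a game on the leaves. From a leaf, a letter has priority $x$, where $x$ is the largest layer in which the leaf or one of its ancestors has a transition on that letter. One player then chooses a leaf at or below the target of that transition. A play is accepting if its least recurring priority is even.

The automaton is *consistent* precisely when all leaves below the same state of $T_1$ accept the same language, which is then the corresponding residual. We count the states of all layers.

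**Lemma 6.** *In a consistent layered automaton for $L$, let $\alpha$ have a tail in layer $x$, no suffix of which is the image of a path in layer $x+1$. Then $\alpha\in L$ if and only if $x$ is even.*

*Proof.* Start a play at a leaf at or below the first vertex of the tail. By induction, the play stays at or below the tail, and all its priorities are at least $x$. If they eventually all exceeded $x$, its ancestors in layer $x+1$ would lift a suffix of the tail. So every play has least recurring priority $x$. By consistency, the starting leaf accepts the appropriate residual of $L$. □

**Theorem 4.** *A guide for $L$ of at most the following size is computable in polynomial time.*

| Given | Size |
|---|---|
| a DPA with $n$ states and $d$ priorities | $n(d+1)$ |
| a consistent layered automaton with $n$ states | $2n$ |
| a saturated FDFA with $n$ leading states and $m$ progress states in total | $n(m+1)$ |
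| an $n$-state DFA for $L_\$$ | $n^3+n$ |
| guides of sizes $n_1,n_2$ for $L_1,L_2$, where $L=f(L_1,L_2)$ for a Boolean operation $f$ | $n_1n_2$ |

*In particular, every ω-regular language has a saturated diagram, and $w(f(L_1,L_2))\le w(L_1)\,w(L_2)$.*

*Proof.* **Parity automata.** Use the transition system as the leading automaton. For each priority $c$, delete the transitions of priority less than $c$ and take the SCCs with an edge. Give them rank $d-c$, and sign $+$ exactly when $c$ is even. Those for $c=1$ cover all words. A tail with the wrong sign eventually avoids priority $c$, so it enters a cell for $c+1$. The morphism is inclusion.

**Layered automata.** Use $T_1$ as the leading automaton. Take the SCCs with an edge in each layer $x$, with rank $d-x$ and sign $+$ exactly when $x$ is even. Layer 1 covers all words. By Lemma 6, a tail with the wrong sign has a suffix that lifts to the next layer. The lift eventually stays in one SCC, which maps into the original cell.

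**FDFAs and $L_\$$.** See Appendix A.1.

**Boolean operations.** Let $T$ be the reachable product of the leading automata. For each pair of cells $G_1,G_2$, take the SCCs with an edge in their product over $T$. Give them sign $f(s(G_1),s(G_2))$ and the sum of the two ranks. They cover all words, and the total size is at most $n_1n_2$.

Suppose a tail in such an SCC $K$ has the wrong sign. Then one of its projections, say the one in $G_1$, has the wrong sign for its own language. Lift a suffix of that projection along $h:H\to G_1$, and combine it with the tail in $G_2$. The result eventually stays in an SCC $K'$ of the product of $H$ and $G_2$, which has smaller rank. The image of $K'$ under $h\times\mathrm{id}$ is strongly connected and meets $K$. It therefore lies in $K$, which gives the required morphism. □

## 5 The Minimal Diagram

Throughout this section, $L$ is ω-regular. We first show that the residual automaton is always a sufficient leading automaton.

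**Proposition 1.** *Let $\mathcal D$ be a saturated diagram for $L$ over $T$. The map $\varphi(T(u))=u^{-1}L$ is well defined. Replacing $\pi$ by $\varphi\circ\pi$ in every cell, and discarding some cells, gives a saturated diagram for $L$ over $T_L$.*

*Proof.* If $T(u)=T(u')$, the words $u\beta$ and $u'\beta$ end in the same cells. Hence $u^{-1}L=u'^{-1}L$.

Write $\varphi G$ for the modified cell. Rank it by the number of cells strictly below $G$ in $\mathcal D$. Every word ends in some $\varphi G$.

Suppose $\alpha=u\beta$, where $\beta$ is readable from a vertex $g$ of $G$ with $\varphi(\pi(g))=u^{-1}L$. Suppose also that $\chi_L(\alpha)\ne s(G)$. Choose $u'$ with $T(u')=\pi(g)$. Then $u'\beta$ ends in $G$ and has the same sign as $\alpha$, so it ends in some $H<G$. The traces of $u\beta$ and $u'\beta$ over $T_L$ share a suffix. Thus $\alpha$ ends in $\varphi H\le\varphi G$, which has smaller rank. Lemma 3 applies. □

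Let $Y$ be any cell over $T_L$. By Lemma 2, all generic words of $Y$ end in the same cells of a saturated diagram over $T_L$. They therefore have a common sign, which we denote by $\chi_L(Y)$. It depends only on $L$ and $F(Y)$.

**Definition 4.** *A* child *of $Y$ is a cell that is maximal for $\le$ among all cells $X\le Y$ over $T_L$ with $\chi_L(X)\neq\chi_L(Y)$. The* roots *are the SCCs of $T_L$ that have an edge. The diagram $\mathcal D_L$ over $T_L$ contains one reduced cell for each equivalence class of roots and their descendants, with signs given by $\chi_L$.*

This definition refers only to $L$. We must show that children exist, that they cover the exceptional words, and that there are finitely many descendants.

Suppose $L=f(L(\mathcal D_1),\dots,L(\mathcal D_k))$ for saturated diagrams $\mathcal D_i$ and a Boolean operation $f$. Let $T$ be the reachable product of their leading automata. By Proposition 1, $\varphi(T(u))=u^{-1}L$ is well defined. For a cell $Y$ over $T_L$, let $Y^T$ be the product graph over $T$ with vertices $(y,q)$ satisfying $\pi(y)=\varphi(q)$. The *candidates* of $Y$ are the graphs $\varphi K$, for $K$ a piece of $Y^T$. Each is a cell below $Y$.

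**Proposition 2.** *Every word $\alpha$ ending in $Y$ ends in a candidate $X$ with $\chi_L(X)=\chi_L(\alpha)$. Up to equivalence, the children of $Y$ are the maximal elements among the candidates whose sign differs from $\chi_L(Y)$. Every word of that sign which ends in $Y$ ends in a child.*

*Proof.* The word $\alpha$ ends in $Y^T$. Choose a minimal cell for it in each $\mathcal D_i$, and take the piece $K$ given by Lemma 5. A generic word $\gamma$ of $K$ is a sample, so every $\mathcal D_i$ gives $\gamma$ the same sign as $\alpha$. Since $\gamma$ is also generic for $\varphi K$, we get $\chi_L(\varphi K)=\chi_L(\alpha)$.

Now let $Z\le Y$ be any cell whose sign differs from $\chi_L(Y)$. Apply the first statement to a generic word of $Z$. By Lemma 2, $Z$ lies below a candidate of its own sign. There are finitely many candidates, so the remaining statements follow. □

**Theorem 5.** *The diagram $\mathcal D_L$ is finite and saturated, and its language is $L$. Every saturated diagram for $L$ that is not isomorphic to $\mathcal D_L$ is strictly larger. In particular, $\mathcal D_L$ has size at most $w(L)$.*

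*Proof.* Let $\mathcal D$ be a saturated diagram for $L$ over $T_L$. We claim that every root and descendant is equivalent to a cell of $\mathcal D$.

A generic word of a root $Y$ ends in some cell $G$, so $Y\le G$. The image of $G$ in $T_L$ is strongly connected and meets $Y$. As $Y$ is an SCC, also $G\le Y$.

Next let $X$ be a child of $Y$. By induction, we may take $Y$ to be a cell of $\mathcal D$. A generic word $\gamma$ of $X$ ends in $Y$. Descending through the finitely many cells of $\mathcal D$, we find a cell $H\le Y$ that is minimal for $\gamma$. Then $X\le H\le Y$, and

$$\chi_L(H)=s(H)=\chi_L(\gamma)=\chi_L(X)\neq\chi_L(Y).$$

Maximality of $X$ makes it equivalent to $H$. This proves the claim. Since such a $\mathcal D$ exists, $\mathcal D_L$ is finite.

Every word ends in a root. By Proposition 2, a cell of $\mathcal D_L$ cannot be minimal for a word of the opposite sign. Thus $\mathcal D_L$ is saturated and has language $L$.

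Finally, take any saturated diagram for $L$ and apply Proposition 1. By the claim, the result contains an equivalent of every cell of $\mathcal D_L$. By Theorem 2, each equivalent has at least as many vertices as the reduced cell. So the original diagram is at least as large as $\mathcal D_L$. Equality requires that $\varphi$ be bijective, that there be no additional cells, and that every cell be reduced. The diagram is then isomorphic to $\mathcal D_L$. □

**Theorem 6.** *Fix $k$. Given saturated diagrams $\mathcal D_1,\dots,\mathcal D_k$ and a Boolean operation $f$, let $L=f(L(\mathcal D_1),\dots,L(\mathcal D_k))$. Then $\mathcal D_L$ is computable in time polynomial in the sizes of the input and of $\mathcal D_L$. In particular, saturated diagrams can be minimized in polynomial time.*

*Proof.* The algorithm has three steps.

1. *Compute $T_L$ and $\varphi$.* Moving the initial state of a saturated diagram, and deleting what becomes unreachable, gives a saturated diagram for the corresponding residual. Whether two states of $T$ define the same residual of $L$ is thus an instance of Corollary 1 with $2k$ diagrams.
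2. *Initialize.* Insert the reduced roots into a work list.
3. *Process each cell $Y$ in the list.* Compute its candidates, and find their signs from lasso samples. Some candidate is equivalent to $Y$, by Proposition 2 applied to a generic word, and this gives $\chi_L(Y)$. Use Lemma 4 to select the children. Reduce them, and insert those not equivalent to an earlier cell.

Every processed cell belongs to $\mathcal D_L$ and is processed once. This gives the time bound. For minimization, Theorem 5 bounds the output by the input. □

**Corollary 2.** *The diagram $\mathcal D_L$ is computable in polynomial time from any acceptor listed in Theorem 4, and from a Boolean combination of a fixed number of them. Given only $\mathcal D_{L_1}$ and $\mathcal D_{L_2}$, the minimal diagram of $f(L_1,L_2)$ is computable in time polynomial in $w(L_1)$, $w(L_2)$, and $|\Sigma|$.*

The algorithm never needs to know the weights or find an optimal guide. When a Boolean expression is evaluated with minimization after each step, every intermediate result satisfies all the bounds of Theorem 4 at once.

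## 6 Succinctness and Its Limits

Minimal diagrams can be exponentially smaller than the acceptors in Theorem 4. The first example is in the style of Kuperberg and Skrzypczak [17].

**Proposition 3.** *For each $n\ge3$, there is a language over three letters with a saturated diagram of size $n+2$, for which every nondeterministic Büchi automaton has at least $2^{n/6}$ states.*

*Proof.* See Appendix A.2. □

DPAs, saturated FDFAs [3], and DFAs for $L_\$$ [8] have polynomial translations into Büchi automata. They are therefore all exponential on these languages. The second example reflects the gap between Zielonka trees and DAGs.

**Proposition 4.** *For each $d\ge1$, there is a Boolean combination of two one-state DPAs over $2d+1$ letters whose minimal diagram has size at most $(d+2)^2$, while every consistent layered automaton for it has at least $\binom{2d}{d}$ states. Its language $L_\$$ has a DFA with $O(d^2)$ states.*

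*Proof.* See Appendix A.3. □

On the other hand, weight cannot be replaced by diagram size in Corollary 2.

**Proposition 5.** *For each $d\ge1$, there are saturated diagrams of sizes $d(d+1)+1$ and $3$, over $O(d^2)$ letters, whose intersection has a minimal diagram with at least $d!$ cells.*

*Proof.* See Appendix A.4. □

We do not claim that diagrams are always as small as the canonical chains of [13].

## 7 Compositional Verification

Let $B_2$ be a nondeterministic Büchi automaton for the interface behaviors of $M_2$. Let $B_1$ recognize the interface behaviors with which $M_1$ can violate $P$. The premises of the rule are $L(B_2)\subseteq A$ and $L(B_1)\cap A=\emptyset$. The weakest assumption is $W=\Sigma^\omega\setminus L(B_1)$.

**Theorem 7.** *If $A$ is given by a saturated diagram, each premise is decidable in time polynomial in the diagram and the corresponding Büchi automaton. A failed premise has a lasso counterexample computable within this time.*

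*Proof.* Let $B$ be either automaton. View its reachable product with the leading automaton $T$ as a graph over $T$. For each piece containing a vertex whose $B$-state is accepting, construct a lasso sample whose closed path starts at that vertex. Choose its prefix to reach the corresponding state of $B\times T$.

All these lassos belong to $L(B)$. By Lemma 5 applied to an accepting run, every sign attained by a word of $L(B)$ is attained by one of them. Evaluating their signs decides the premise. □

If $M_1$ and $P$ are themselves DPAs over the interface alphabet, then $W$ is a Boolean combination of their languages. Corollary 2 computes its minimal diagram in polynomial time. In general, we can use the learning loop of [14] with diagrams as conjectures.

**Corollary 3.** *The diagram $\mathcal D_L$ is learnable from lasso membership queries and equivalence queries, in time polynomial in the minimal DFA for $L_\$$ and the longest counterexample. Every submitted conjecture is a minimal saturated diagram.*

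*Proof.* Run $L^*$ on $L_\$$, and view each conjecture $R$ as an FDFA. Call $(u,v)$ *normalized* if $u$ and $uv$ reach the same leading state.

By [5, Theorem 1], one can decide in polynomial time whether $R$ agrees on all normalized presentations of each word, and find a disagreeing pair otherwise. This condition is weaker than saturation of $R$ as a DFA. From a disagreeing pair, one membership query gives a counterexample for $L^*$.

If there is no such pair, $R$ is a saturated FDFA for some ω-regular language [3]. Submit its minimal diagram, computed by Corollary 2. A counterexample $uv^\omega$ has a normalized presentation $(uv^i,v^j)$ with $i,j\le|R|$. Then $uv^i\$v^j$ is a counterexample for $L^*$. The time bound follows from [2]. □

For verification, the target is $W$, and Theorem 7 checks each conjecture. A failure of $L(B_1)\cap A=\emptyset$ gives a word in $A\setminus W$. A failure of $L(B_2)\subseteq A$ gives either a word in $W\setminus A$ or a real violation. No Büchi automaton is complemented.

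## 8 Conclusions and Future Work

Every ω-regular language has a unique smallest saturated diagram. Saturation, minimization, inclusion, and the two assume-guarantee premises have polynomial-time algorithms. The minimum is polynomially bounded by parity automata, layered automata, and the DFA-based representations of ultimately periodic words, and by Boolean combinations of a fixed number of these.

Two questions remain. The first is whether $\mathcal D_L$ can be learned from ordinary membership and equivalence queries in time polynomial in its size, or in $w(L)$. The second is whether some efficiently computable canonical form is polynomial in DPAs and also has polynomial Boolean operations measured by its own size. We have not implemented the algorithms.

## A Appendix

### A.1 Guides from FDFAs

Let $(T,(R_q)_q)$ be a saturated FDFA for $L$. For nonempty words $x,y$, put $(q,x)\sim(q,y)$ if $\delta(q,x)=\delta(q,y)$ and $R_q$ agrees on $xz$ and $yz$ for every $z\in\Sigma^*$ with $\delta(q,xz)=q$. Call $q$ the source and $\delta(q,x)$ the target. There are at most $nm$ classes, computable by DFA minimization.

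The relation is compatible with appending letters. As in the monoid argument of [5], it is also compatible with prepending them. Indeed, suppose $\delta(q',t)=q$, $\delta(q',txz)=q'$, and $T(u)=q'$. Since

$$u(txz)^\omega=ut(xzt)^\omega,$$

$R_{q'}$ accepts $txz$ exactly when $R_q$ accepts $xzt$. The same holds with $y$ in place of $x$. So $(q,x)\sim(q,y)$ implies $(q',tx)\sim(q',ty)$. The classes therefore form a finite semigroup, after adding a zero for products whose target and source do not match.

A nonzero idempotent $e$ has the same source and target $q$. Let $V_e$ be its set of words, and let $U_e=\{u\mid T(u)=q\}$. The DFA $R_q$ gives the same answer on all of $V_e$; call the corresponding sign $s(e)$. By Lemma 1, all lassos in $U_eV_e^\omega$ have this sign. By Theorem 1, all its words do.

Say that $f$ is a *factor* of $e$ if $e=xfy$, where $x$ or $y$ may be omitted. In a finite semigroup, idempotents that are factors of each other satisfy $e=xy$ and $f=yx$ for some $x,y$ [19]. Choosing representatives, the identity $u(xy)^\omega=ux(yx)^\omega$ then gives $s(e)=s(f)$.

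Form the graph whose vertices are the nonzero classes, whose edges append a letter, and whose map $\pi$ gives the target. It is deterministic. For each nonzero idempotent $e$, let $G_e$ be the SCC containing it. This SCC has an edge because $ee=e$. Give it sign $s(e)$, and let its rank be the number of factors of $e$. Both are independent of the idempotent chosen in the SCC. We take each such SCC once, so the total size is at most $n+nm$.

By Ramsey's theorem, any word $\alpha$ can be written as $ux_1x_2\cdots$ with $u\in U_f$ and all $x_i\in V_f$, for some nonzero idempotent $f$. The cuts can be chosen within any prescribed infinite set of positions. Reading $x_1x_2\cdots$ from $f$ gives a tail in $G_f$, and $\chi_L(\alpha)=s(f)$. This proves the first guide condition.

For the second, let $\rho$ be a tail of $\alpha$ in $G_e$, with $\chi_L(\alpha)\ne s(e)$. Choose the cuts at visits of $\rho$ to one recurring vertex $t$. Then $tf=t$.

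Left multiplication by $t$ preserves targets and edges of $G_f$, and sends $f$ to $t$. Its image is strongly connected, so it is a morphism $G_f\to G_e$. It maps the tail from $f$ onto a suffix of $\rho$.

Finally, $f$ is a factor of $t$, and hence of $e$. Since $s(f)\ne s(e)$, the element $e$ is not a factor of $f$. Thus $G_f$ has smaller rank than $G_e$.

The construction takes polynomial time. The bound for $L_\$$ follows by taking $m\le n^2$. □

### A.2 Proof of Proposition 3

Use a one-state leading automaton and the letters $c,t,x$. Let $G$ have vertices $1,\dots,n$. The letter $c$ shifts them cyclically, and $t$ exchanges $1$ and $2$. The letter $x$ fixes every vertex except $1$, where it is undefined.

Give $G$ sign $-$, and add a positive one-vertex cell on all letters. Since $(xc)^n$ labels no path of $G$, the two cells form a strict chain. The diagram is therefore saturated. Its language $L$ consists of the words that do not end in $G$.

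Suppose a Büchi automaton $B$ for $L$ has $N<2^{n/6}$ states. Consider the SCCs of its restriction to $\{c,t\}$. Choose $z\in\{c,t\}^+$ so that any such SCC containing a path labeled $z$ contains a path for every word over $\{c,t\}$. To obtain $z$, concatenate one missing word for each SCC that has one.

Choose $y\in\{c,t\}^*$ such that $z^Ny$ induces the identity permutation. Then $(z^Nyxc)^\omega\in L$. Fix an accepting run. In each period, some copy of $z$ is read within a single SCC $C$. Mark the beginning of that copy, and let $q$ be the state there.

The words over $\{c,t\}$ that loop at $q$ induce a subgroup $\Gamma$ of the symmetric group. Every permutation is induced by a path in $C$. Extend that path to a loop at $q$, using fixed connecting paths for its two endpoints. For each pair of endpoints, this maps the permutations injectively into $\Gamma$. Hence $n!\le N^2|\Gamma|$.

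The group $\Gamma$ has an orbit of size greater than $2n/3$. Otherwise some union of orbits would have size $j$ with $n/3\le j\le 2n/3$. This would give $|\Gamma|\le j!(n-j)!$, and so $N^2\ge\binom nj\ge2^{n/3}$.

Let $O_i$ be the large orbit at the $i$-th mark. The word between marks $i$ and $i+1$ contains one $x$, so it acts injectively on $n-1$ vertices of $G$. Since $|O_i|+|O_{i+1}|-1>n$, it maps some $g_i\in O_i$ into $O_{i+1}$.

At mark $i+1$, insert a loop of $B$ whose permutation moves this image to $g_{i+1}$. Do this for every $i$. The modified run is still accepting, but its word has an infinite path in $G$ from $g_1$. This is a contradiction. □

### A.3 Proof of Proposition 4

The letters are $\#,a_1,\dots,a_d,b_1,\dots,b_d$. For a word, let $i$ be the greatest index of an $a$-letter occurring infinitely often, or $0$ if there is none. Define $j$ similarly for the $b$-letters. Let $L$ consist of the words with $i+j$ even.

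The parity of each index is decided by a one-state DPA with $d+1$ priorities, so $w(L)\le(d+2)^2$. A DFA for $L_\$$ only needs to record the two greatest indices after the separator.

Fix a consistent layered automaton for $L$, and put $X_{i,j}=\{\#,a_1,\dots,a_i,b_1,\dots,b_j\}$. For such a set $X$, an *$X$-core* is a nonempty set of states in one layer on which all letters of $X$ are defined, and which is closed and strongly connected under them. It is *deepest* if no $X$-core of the next layer maps into it. Any nonempty set on which $X$ is defined and closed contains an $X$-core, and so has a deepest one at or below it.

Let $C$ be a deepest $X$-core, and let $q\in C$. No state of the next layer below $C$ can read all words over $X$, since the states reachable from it would contain an $X$-core. We can therefore eliminate the states immediately below $q$ one at a time, as in Lemma 4. This gives a path from $q$ in $C$ with no lift to the next layer. Extend it to a closed path $\ell_q$ that uses exactly the letters of $X$.

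By Lemma 6, all words with a tail in this layer that traverses $\ell_q$ infinitely often have the same sign. One of these words has $X$ as its set of recurring letters.

We prove by induction that every $X_{i,j}$-core has at least $\binom{i+j}{i}$ leaves at or below it. This is clear if $i=0$ or $j=0$. Otherwise choose, at or below it, deepest cores $C_1$ for $X_{i-1,j}$ and $C_2$ for $X_{i,j-1}$.

Suppose they have a leaf in common. By symmetry, assume that some $q\in C_1$ is an ancestor of, or equal to, a state of $C_2$. Projecting from $C_2$ gives a closed path at $q$ that uses exactly $X_{i,j-1}$. Alternate this path with $\ell_q$. By the preceding paragraph, the resulting word has the sign belonging to $X_{i-1,j}$. But its recurring letters are $X_{i,j}$, which has the opposite sign.

The two sets of leaves are therefore disjoint, and Pascal's identity completes the induction. Layer 1 is complete, so it contains an $X_{d,d}$-core. □

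### A.4 Proof of Proposition 5

Use a one-state leading automaton and the letters $e$, $\#_i$, and $a_{i,j}$ for $1\le i,j\le d$. For $0\le j\le d$, let $G_j$ have vertices $1,\dots,d$. The letter $\#_i$ leads from every vertex to $i$. At vertex $i$, all remaining letters are loops, except that $a_{i,1},\dots,a_{i,j}$ are undefined.

Every word ends in $G_0$. Also $G_j<G_{j-1}$, as the word $\#_1a_{1,j}$ shows. Giving $G_j$ sign $+$ exactly for even $j$ thus yields a saturated diagram of size $d(d+1)+1$. The second language says that only finitely many letters $\#_i$ occur. It has a diagram of size $3$.

Membership in the intersection depends only on the set $X$ of recurring letters. Define the *level* of $X$ as the greatest $j\ge0$ such that $X$ omits $a_{i,1},\dots,a_{i,j}$ for some $i$. Then $X$ is accepting exactly when it contains no $\#_i$ and has even level.

Any cell lies below the one-vertex cell on its letters, and the two have the same sign. The cells of the minimal diagram are consequently sets of letters, and children are maximal subsets of the opposite sign. The root has as a child the set of all letters other than the $\#_i$, which has level $0$.

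Suppose $X$ is obtained from this set by deleting initial segments of rows, and has level $j<d$. Deleting $a_{i,1},\dots,a_{i,j+1}$ gives a set of level $j+1$. This set is a child of $X$. Indeed, every subset of $X$ of the opposite sign omits the first $j+1$ letters of some row, and the sets obtained from different rows are incomparable.

Choose a different row at each of the $d$ steps. The final set records the order of the choices in the lengths of its missing segments. Hence the minimal diagram has at least $d!$ cells. □
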